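# From a Sinkhorn Iterate to a Corner Point: Timing Tree-Based Crossover Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Wang, Xiong, and Ye solve optimal transport problems by running the Sinkhorn algorithm and rounding its iterate to a vertex with a spanning-tree procedure, Tree-BI. We ask how well one can predict the first iteration at which this vertex is optimal. We consider the plain Sinkhorn algorithm with fixed regularization. The optimal basis is assumed unique and nondegenerate, and the regularization weak enough that Tree-BI eventually succeeds. For inputs of binary length $L$ and every fixed $\varepsilon\in(0,1)$, we prove that this iteration number is PSPACE-hard to approximate within a factor $2^{L^{1-\varepsilon}}$, while a factor $2^{O(L)}$ is attainable. We also construct instances with $O(m)$ nodes on which the output of Tree-BI counts in binary through $2^m$ distinct vertices. Both results come from a simulation of clocked circuits with memory by Sinkhorn iterations. The simulation also shows that computing the logarithm of an entry of the $t$-th iterate, with $t$ given in binary, is PSPACE-hard. Our instances have polynomial encoding length, but their costs and masses span an exponential range.

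**Key words:** linear programming; crossover; optimal transport; Sinkhorn algorithm; basis identification; PSPACE-hardness

## 1. Introduction

Crossover turns an approximate solution of a linear program (LP) into a basic feasible solution (BFS). For network problems, Ge et al. (2025) proposed ranking the arcs by their *flow ratios*, selecting a spanning tree, and repairing any negative tree flows. They call this procedure Tree-BI, and for optimal transport they start it from the Sinkhorn algorithm (Sinkhorn 1967, Cuturi 2013). They observe that the tree is correct when the optimum is unique and the starting solution is accurate enough, but give no quantitative guarantee. A natural improvement would say, for a given instance, roughly how many Sinkhorn iterations are needed. This paper shows how accurate such a guarantee can be.

### 1.1. Challenges in Choosing When to Cross Over

*Guarantees for basis identification.* Stopping a first-order method too early makes crossover expensive, and stopping too late wastes iterations. For the primal-dual hybrid gradient method (PDHG), Rothberg (2025) avoids the choice by launching crossover from several iterates. Xiong (2024) bounds the time at which restarted PDHG identifies a unique optimal basis by an efficiently computable expression. For entropic regularization, Weed (2018) bounds the error of the regularized optimum, and Altschuler et al. (2017) bound the number of Sinkhorn iterations. One might hope to refine these results into an estimate that is nearly tight on every instance.

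*Lower bounds for trajectories.* Pivoting methods can follow exponentially long paths, even on networks (Klee and Minty 1972, Zadeh 1973). Questions about these paths can be NP-hard (Disser and Skutella 2019) or PSPACE-complete (Adler et al. 2014, Fearnley and Savani 2015). The lower bounds we know for the Sinkhorn algorithm, such as those of He (2025), concern slow convergence. Wang (2026) studies its effective dynamics under weak regularization, which is also our regime. To our knowledge, no earlier work shows that its trajectory on a transport problem can solve a PSPACE-hard problem.

### 1.2. Our Contributions

We consider the optimal transport problem

$$
\min_{f\ge0}\ \sum_{i,j}c_{ij}f_{ij}\quad\text{s.t.}\quad \sum_j f_{ij}=s_i,\qquad \sum_i f_{ij}=d_j, \tag{1}
$$

with $n$ suppliers, $n$ consumers, and data encoded in binary. The starting method is the Sinkhorn algorithm with fixed regularization and the usual all-ones initialization. Our instances are *regular* in the sense of Section 2: the optimal basis is unique and nondegenerate, and the regularization is weak enough to reveal it.

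- **The identification time is hard to estimate.** The first iteration at which Tree-BI returns the optimal BFS is at most $2^{O(L)}$, where $L$ is the input length (Proposition 1). Approximating it within $2^{L^{1-\varepsilon}}$ is PSPACE-hard (Theorem 2). Thus, unless P = PSPACE, no polynomial-time computable condition measure predicts it within that factor, even one that uses the optimal primal and dual solutions.
- **More iterations can undo progress exponentially often.** On instances with $O(m)$ nodes, Tree-BI returns at least $2^m$ distinct vertices along one run. One arc of the optimal basis is found and then lost at least $2^{m-1}-1$ times (Theorem 1).
- **Individual iterates are hard to predict.** Computing the logarithm of an entry of the $t$-th iterate within additive error $1$, for $t$ in binary, is PSPACE-hard and is possible in polynomial space (Corollary 1).

Several ideas in the construction have precedents. Orponen (1996) used rapidly decreasing weights and a counter to make symmetric neural networks compute. Repeated folding by minima and maxima underlies the winding central paths of Allamigeon et al. (2018). Our memory element is the play operator of hysteresis theory (Krasnosel'skiĭ and Pokrovskiĭ 1989). Our contribution is to realize these mechanisms in Sinkhorn iterations, with error control over exponentially many steps, and to expose the result in the output of Tree-BI.

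### 1.3. Outline

Section 2 defines the algorithms and states the upper bound. Section 3 converts circuits into transport problems. Section 4 proves the lower bounds.

### 1.4. Notation

Suppliers and consumers are both indexed by $0,\dots,n-1$. Arc $(i,j)$ goes from supplier $i$ to consumer $j$, and the arcs $(k,k)$ are called *diagonal*. We identify bases with spanning trees of this bipartite graph. We write $\log$ for the base-two logarithm.

## 2. Preliminaries

*Sinkhorn algorithm.* The costs are nonnegative integers. The vectors $s$ and $d$ are positive and rational, and each sums to one. The kernel $\exp(-\lambda c_{ij})$ depends only on the product $\lambda c$, so we fix $\lambda=\ln2$ and put $K_{ij}=2^{-c_{ij}}$. Scaling the costs up then weakens the regularization. Starting from $v^0=\mathbf 1$, iteration $t\ge1$ computes

$$
u_i^t=\frac{s_i}{(Kv^{t-1})_i},\qquad v_j^t=\frac{d_j}{(K^\top u^t)_j},\qquad f^t_{ij}=u_i^tK_{ij}v_j^t .
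$$

In particular, for $t\ge1$,

$$
u_i^tK_{ij}v_j^t\le d_j,\qquad u_i^{t+1}K_{ij}v_j^t\le s_i. \tag{2}
$$

*Tree-BI.* Given a positive matrix $f$, the procedure of Ge et al. (2025) has three steps.

1. Find a maximum-weight spanning tree for the flow ratios $r_{ij}=f_{ij}/\min\{\sum_l f_{il},\sum_l f_{lj}\}$.
2. Compute the flow $\hat f$ supported on this tree with marginals $s,d$.
3. While some $\hat f_{ij}<0$, choose a largest entry $\hat f_{ij'}$ in its row and a largest entry $\hat f_{i'j}$ in its column. Add $\min\{-\hat f_{ij},\hat f_{ij'},\hat f_{i'j}\}$ to arcs $(i,j),(i',j')$, and subtract it from $(i,j'),(i',j)$.

Let $\hat f^t$ be the BFS obtained from $f^t$. Our results hold for every way of breaking ties and ordering the repairs.

*Regular instances.* We call an instance *regular* if it has a basis $\mathcal T^\star$ whose smallest basic flow $\delta$ and smallest nonbasic reduced cost $\Delta$ satisfy

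$$
\delta>0,\qquad \Delta\ge 2n\log(4n/\delta). \tag{3}
$$

The corresponding BFS $f^\star$ is the unique optimum. Any instance with $\delta,\Delta>0$ becomes regular when the regularization is weak enough. The *identification time* is

$$
\tau=\min\{t\ge1:\hat f^t=f^\star\}.
$$

**Proposition 1.** *For a regular instance of encoding length $L$, we have $\hat f^t=f^\star$ for all but at most $8(\|c\|_\infty+2\ln n)/\delta^2$ values of $t$. In particular, $\tau\le2^{O(L)}$.*

The proof uses standard arguments and is given in the Appendix.

## 3. Simulating Circuits by Sinkhorn Iterations

We begin with an example. Call supplier $k$ and consumer $k$ together *cell* $k$, and suppose that $c_{kk}=0$. If the other arcs at this cell carry negligible flow, each iteration multiplies $v_k$ by about $d_k/s_k$. So $\log v_k$ rises at unit speed when $d_k=2s_k$, falls when $s_k=2d_k$, and stays in place when $s_k=d_k$.

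Arcs to much heavier cells act as obstacles to this movement. A rising cell follows the lowest obstacle above it, and therefore computes a minimum. A falling cell computes a maximum. A balanced cell stays where it was last pushed, and therefore serves as memory.

Throughout this section, fix integers $n\ge5$ and $q\ge20n$, and put

$$
\rho=2^{-q},\qquad \mu_k=\rho^{2k},\qquad E=2qn(n+1),\qquad A=4E.
$$

Note that $30n\le1/\rho$.

### 3.1. Cells and Their Motions

Give each cell a *drift* $\sigma_k\in\{-1,0,1\}$, with $\sigma_0=0$. For $k\ge1$, set

$$
(s_k,d_k)=\begin{cases}(\mu_k,\,2\mu_k)&\text{if }\sigma_k=1,\\ (2\mu_k,\,\mu_k)&\text{if }\sigma_k=-1,\\ (\mu_k,\,(1+\rho)\mu_k)&\text{if }\sigma_k=0.\end{cases} \tag{4}
$$

Choose $s_0,d_0$ so that both vectors sum to one. Summing a geometric series gives, for every $k\ge0$,

$$
\min\{s_k,d_k\}\ge\frac{\mu_k}2,\qquad \sum_{l>k}\max\{s_l,d_l\}\le\frac{\rho\mu_k}4,\qquad \frac1{1+\rho}\le 2^{-\sigma_k}\frac{d_k}{s_k}\le1+\rho. \tag{5}
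$$

Let $c\ge0$ have zero diagonal. For a sequence $z(0)=0,z(1),z(2),\dots$ in $\mathbb R^n$, define the *slacks*

$$
\bar c_{ij}(t)=c_{ij}+z_i(t)-z_j(t).
$$

We call $z$ a *motion* if the following hold for all $k$ and $t$.

- **(M1)** All slacks are nonnegative, and $|z_k(t+1)-z_k(t)|\le1$.
- **(M2)** If $z_k(t+1)<z_k(t)+\sigma_k$, then $\bar c_{lk}(t+1)=0$ for some $l<k$.
- **(M3)** If $z_k(t+1)>z_k(t)+\sigma_k$, then $\bar c_{kl}(t+1)=0$ for some $l<k$.

The next lemma shows that the Sinkhorn algorithm follows a motion for exponentially many iterations, with polynomial error on the logarithmic scale.

**Lemma 1.** *Let $z$ be a motion and let $1\le t\le2^q$. Then every arc $e$ satisfies*

$$
|\log f_e^t+\bar c_e(t)|\le E. \tag{6}
$$

*Moreover, if $\bar c_{e'}(t)\ge\bar c_e(t)+A$, then $e$ has a strictly larger flow ratio than $e'$ in $f^t$.*

*Proof.* Put $M_k=\rho^{-k(k+1)}$. We prove by induction on $k$ that

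$$
u_k^t2^{z_k(t)},\ \ v_k^t2^{-z_k(t)}\ \in\ [M_{k+1}^{-1},M_{k+1}]\qquad(1\le t\le1/\rho). \tag{7}
$$

Fix $k$ and write $M=M_k$, so that all earlier cells satisfy these bounds with $M$. Define

$$
x^t=s_k/u_k^t,\qquad y^t=d_k/v_k^t,\qquad X^t=x^t2^{-z_k(t)},\qquad Y^t=y^t2^{z_k(t)}.
$$

Each row sum of $K$ lies in $[1,n]$. Hence $x^1\le n$ and $u^1\le s$, and the latter gives $y^1\le1$. Thus $X^1,Y^1\le2nM$.

First, we bound $X^{t+1}$ for $1\le t<1/\rho$. We have

$$
x^{t+1}=\sum_{l<k}K_{kl}v_l^t+\sum_{l>k}K_{kl}v_l^t+v_k^t .
$$

For $l<k$, the induction hypothesis and (M1) give

$$
K_{kl}v_l^t\le M2^{z_l(t)-c_{kl}}\le M2^{z_k(t)}\le2M2^{z_k(t+1)}.
$$

For every $l$, (2) gives $K_{kl}v_l^t\le(d_l/s_k)x^t$. By (5), the terms with $l>k$ sum to at most $\rho x^t/2$, so they contribute at most $\rho X^t$ to $X^{t+1}$.

The same inequality with $l=k$ gives $v_k^t\le(1+\rho)2^{\sigma_k}x^t$. If $z_k(t+1)\ge z_k(t)+\sigma_k$, this term contributes at most $(1+\rho)X^t$. Otherwise (M2) gives $l<k$ with $z_k(t+1)=z_l(t+1)+c_{lk}$. Since $u_l^tK_{lk}v_k^t\le1$, we then have

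$$
v_k^t\le M2^{z_l(t)+c_{lk}}\le2M2^{z_k(t+1)}.
$$

In both cases,

$$
X^{t+1}\le(1+2\rho)X^t+2nM. \tag{8}
$$

Second, we bound $Y^{t+1}$, using $y^{t+1}=\sum_lK_{lk}u_l^{t+1}$. For $l<k$,

$$
K_{lk}u_l^{t+1}\le M2^{-z_l(t+1)-c_{lk}}\le M2^{-z_k(t+1)}.
$$

For every $l$, (2) gives $K_{lk}u_l^{t+1}\le(s_l/d_k)y^t$. So the terms with $l>k$ contribute at most $\rho Y^t$ to $Y^{t+1}$. The term $l=k$ contributes at most $(1+\rho)Y^t$ if $z_k(t+1)\le z_k(t)+\sigma_k$. Otherwise (M3) gives $l<k$ with $z_k(t+1)=z_l(t+1)-c_{kl}$. Since $u_k^{t+1}K_{kl}v_l^t\le1$, we then have

$$
u_k^{t+1}\le M2^{c_{kl}-z_l(t)}\le2M2^{-z_k(t+1)}.
$$

Hence $Y$ also satisfies (8). For $t\le1/\rho$, it follows that

$$
X^t,Y^t\le2nMt(1+2\rho)^t\le Z:=15nM/\rho.
$$

Lastly, $K_{kk}=1$ gives $u_k^tv_k^t\le1$. Therefore

$$
s_k/Z\le u_k^t2^{z_k(t)}\le Z/d_k,\qquad d_k/Z\le v_k^t2^{-z_k(t)}\le Z/s_k.
$$

By (5), $Z/\min\{s_k,d_k\}\le30nM\rho^{-2k-1}\le M_{k+1}$. This proves (7), and (6) follows because $M_n^2=2^E$.

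Every row and column of $f^t$ contains a diagonal entry, whose slack is zero. All row and column sums therefore lie in $[2^{-E},1]$, and so $-E\le\log r_e+\bar c_e(t)\le2E$. The last claim follows from $A>3E$. ∎

### 3.2. Circuits with Memory

A *circuit* of integer duration $T\ge5A$ is a list of integer-valued *signals* $w_k(t)$, $t=0,1,\dots$. It starts with

$$
w_0=0,\qquad w_3(t)=\min\{t,T\},\qquad w_4(t)=-\min\{t,T\}.
$$

The indices $1$ and $2$ are reserved for later use. Each index $5\le k<n$ has one of the following types.

- A *min gate* is $w_k=\min_{l\in I_k}(w_l+\alpha_{kl})$, where $I_k$ is a nonempty set of earlier signals and the offsets $\alpha_{kl}$ are integers.
- A *max gate* is defined in the same way with a maximum.
- A *latch* has an earlier min gate $a$ and an earlier max gate $b$ as inputs. It starts at $w_k(0)=-A$ and obeys
$$w_k(t)=\min\{w_b(t),\max\{w_a(t),w_k(t-1)\}\}.$$
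We require $w_a\le w_k\le w_b$ and $|w_k|\le A$ at all times.
- A *probe* has $w_k=0$ and *watches* one earlier latch. It is never used as an input.

We require all offsets and signal values to be at most $T$ in absolute value. By induction, every signal changes by at most one per step and is constant for $t\ge T$. For example, if a latch increases, then $w_k(t+1)=w_a(t+1)\le w_a(t)+1\le w_k(t)+1$.

### 3.3. From a Circuit to a Transport Problem

The transport problem must run the circuit, and it must also have an optimal basis that we can name without knowing the outcome of the computation. We use cells $1$ and $2$ to disconnect the gates after time $T$, from the last gate to the first. This leaves the latches unchanged.

**Proposition 2.** *Given a circuit, put $H=4nT$. In time polynomial in $n,q,\log T$, one can construct a regular instance with masses (4) and costs at most $8H$, such that $(0,k)\in\mathcal T^\star$ for every probe $k$ and the following hold for $1\le t\le2^q$.*

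*(a) If probe $k$ watches latch $l$, then $\hat f^t_{0k}>0$ when $w_l(t)=A$, and $\hat f^t_{0k}=0$ when $w_l(t)=-A$.*

*(b) If $t\ge H$ and every watched latch has $w_l(T)=A$, then $\hat f^t=f^\star$.*

*Proof.* **Step 1: the instance.** Let $h(t)=\max\{H-t,0\}$, and put $z_1=-h$ and $z_2=h$. For the other cells, put

$$
z_k=\begin{cases}\min\{w_k,\ h-4kT\}&\text{for a min gate},\\ \max\{w_k,\ 4kT-h\}&\text{for a max gate},\\ w_k&\text{otherwise.}\end{cases}
$$

Then $|z_k|\le H$. For $t\le T$ we have $h-4kT\ge3T$, so every gate has $z_k=w_k$.

The table specifies the drifts and a set of inequalities, which we call *links*. Each cell other than $0$ has one distinguished link, its *anchor*.

| Cell $k$ | $\sigma_k$ | Anchor | Other links |
|---|---|---|---|
| $1$ | $1$ | $z_1\le z_0$ | |
| $2$ | $-1$ | $z_2\ge z_0$ | |
| $3$ | $1$ | $z_3\le z_0+T$ | |
| $4$ | $-1$ | $z_4\ge z_0-T$ | |
| min gate | $1$ | $z_k\le z_2-4kT$ | $z_k\le z_l+\alpha_{kl}$ for $l\in I_k$ |
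| max gate | $-1$ | $z_k\ge z_1+4kT$ | $z_k\ge z_l+\alpha_{kl}$ for $l\in I_k$ |
| latch | $0$ | $z_k\le z_0+A$ | $z_k\ge z_a$ and $z_k\le z_b$ |
| probe watching $l$ | $0$ | $z_k\le z_0+4A$ | $z_k\le z_l+4A$ |

Write each link as $z_j\le z_i+\gamma_{ij}$ and identify it with arc $(i,j)$. No arc is used twice. Set $\gamma_{kk}=0$, and set $\gamma_{ij}=6H$ on all remaining arcs, which we call *unused*. Define

$$
\bar c_{ij}(t)=\gamma_{ij}+z_i(t)-z_j(t),\qquad c_{ij}=\bar c_{ij}(0).
$$

Links always have slack at most $3H$, and unused arcs have slack in $[4H,8H]$. Computing $c$ requires evaluating the circuit only at time $0$.

**Step 2: $z(t)-z(0)$ is a motion.** Every coordinate changes by at most one per step. The other conditions are immediate for cells $0,\dots,4$ and for probes.

For a min gate $k$, we claim that

$$
z_k=\min\Big\{z_2-4kT,\ \min_{l\in I_k}(z_l+\alpha_{kl})\Big\}. \tag{9}
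$$

If $h\ge(4k-3)T$, every earlier gate has $z_l=w_l$, and (9) is the definition of $z_k$. Otherwise $z_k=h-4kT<-3T$, and every input satisfies

$$
z_l\ge\min\{-T,\ h-4(k-1)T\}\ge z_k+2T. \tag{10}
$$

All input links then have slack at least $T$, so (9) holds again. Thus the links of a min gate are always satisfied and one of them is tight. This gives (M2), and (M3) is vacuous. Max gates are symmetric.

For a latch, $z_a\le w_a\le z_k\le w_b\le z_b$ and $z_k\le A$. It moves only up to time $T$, while $z_a=w_a$ and $z_b=w_b$. After a decrease it equals $z_b$, and after an increase it equals $z_a$. This gives (M2) and (M3). Hence $c\ge0$, and Lemma 1 applies.

**Step 3: the optimal basis.** Let $\mathcal T^\star$ consist of the diagonal arcs and the anchors. Every anchor joins its cell to an earlier one, so this is a spanning tree. Root it at cell $0$. The descendants of a cell then have larger indices.

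The anchor of cell $k$ enters consumer $k$ when $d_k>s_k$, and leaves supplier $k$ when $s_k>d_k$. Its flow is the net imbalance of cell $k$ and its descendants. By (5), this is at least

$$
|d_k-s_k|-\rho\mu_k/4\ge3\rho\mu_k/4.
$$

Next, take a node of cell $k\ge0$ that does not meet an anchor belonging to $k$. Its other tree arcs, apart from the diagonal, are anchors of children, with total flow at most $\rho\mu_k/4$. The diagonal flow is therefore at least $\mu_k/2-\rho\mu_k/4$. Altogether $\delta\ge\rho^{2n}$.

For $t\ge H$, the anchors of cells $1,\dots,4$ and of all gates are tight. The input links of gates have slack at least $T$ by (10). So do the input links of latches, since $z_a=-4aT$ and $z_b=4bT$. These bounds hold for any latch values in $[-A,A]$.

Now modify $z(H)$ by moving every latch to $A$ and every probe to $4A$. All arcs of $\mathcal T^\star$ then have slack zero, so the slacks are the reduced costs of this basis. The second link of each probe has slack $A$, and every other nonbasic arc has slack at least $T$. Therefore

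$$
\Delta\ge A\ge2n(2n+1)q\ge2n\log(4n/\delta),
$$

and the instance is regular.

**Step 4: proof of (b).** Under the hypothesis of (b), the anchors of latches have slack at most $2A$, and those of probes have slack $4A$. The second link of each probe has slack $5A$. By Step 3, every arc of $\mathcal T^\star$ thus has slack at most $4A$, and every other arc has slack at least $5A$. By Lemma 1, Tree-BI selects $\mathcal T^\star$, which needs no repair.

**Step 5: proof of (a).** The links and diagonal arcs connect all nodes, and they outrank all unused arcs by Lemma 1. So the selected tree contains no unused arc.

The only available arcs at probe $k$ are therefore $(k,k)$, $(0,k)$ and $(l,k)$. The first must be selected, to reach supplier $k$. Consider the cycle formed by $(0,k),(l,k),(l,l),(0,l)$. Its slacks are, in order,

$$
4A,\qquad 4A+w_l(t),\qquad 0,\qquad A-w_l(t).
$$

An arc of strictly smallest weight on a cycle belongs to no maximum-weight spanning tree. By Lemma 1, this excludes $(l,k)$ when $w_l(t)=A$, and excludes $(0,k)$ when $w_l(t)=-A$. The other of these two arcs is selected by connectivity. It carries $d_k-s_k=\rho\mu_k$, while $(k,k)$ carries $s_k$.

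It remains to show that the repairs never change row $k$ or column $k$. Suppose that neither has changed so far, and consider the repair of a negative entry $(i,j)$. Row $k$ and column $k$ are nonnegative, so $i,j\ne k$. Since $\hat f_{i'j}>0$ and row $k$ is supported on the diagonal, $i'\ne k$. If $j'=k$, then $i\in\{0,l\}$ and $\hat f_{ij'}=\rho\mu_k<s_i/n$. This is impossible for a largest entry of row $i$. The repair therefore avoids row $k$ and column $k$, which proves (a). ∎

## 4. Lower Bounds for Tree-Based Crossover

By Proposition 2, it remains to design circuits. In the circuits below, the number $n$ of cells does not depend on $A$. We may therefore determine $n$ first and choose $q$ afterwards.

### 4.1. A Counter and a Register

Let $m\ge1$ and $T=2^{m+3}A$. For $0\le p<2^m$, *slot* $p$ is the time interval $[8Ap,\,8A(p+1)]$. Its *core* consists of the times at distance at least $A$ from both ends. Let $\beta_1,\dots,\beta_m$ be the binary digits of $p$, with $\beta_1$ least significant.

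A signal *carries* a bit, which may depend on the slot, if throughout each core it is at least $A$ when the bit is $1$ and at most $-A$ when the bit is $0$. Min and max gates with zero offsets compute AND and OR of carried bits.

**Lemma 2.** *With $O(m)$ gates one can construct signals $\pm B_1,\dots,\pm B_m$ and $\pm g$ with the following properties. The signal $B_j$ carries $\beta_j$. The signal $g$ equals $2A$ at the midpoint of each slot and is at most $-A$ outside the cores.*

*Proof.* The signals $w_0,w_3,w_4$ are closed under negation. With each gate we also build its negative, by exchanging min and max and negating the inputs and offsets. This makes absolute values and Boolean negation available. Define

$$
D_m=w_3-T/2,\qquad D_j=|D_{j+1}|-2^{j+2}A\quad(j=m-1,\dots,0).
$$

Divide $[0,T]$ into consecutive blocks of $2^j$ slots. Downward induction shows that $D_j(t)=\pm(t-t_0)$ on a block with midpoint $t_0$. The sign is positive exactly when $j=m$ or $\beta_{j+1}=1$.

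For $j\ge1$, the point $t_0$ is a slot boundary, so $D_j$ carries a bit $\xi_j$. We have $\beta_m=\xi_m$, and for $j<m$ we have $\beta_j=1$ exactly when $\xi_j=\beta_{j+1}$. Each $B_j$ therefore needs only a constant number of further gates. Finally, take $g=2A-|D_0|$. ∎

**Lemma 3.** *Suppose that a data signal $w$ and an enable signal $\eta$ carry bits, and that $-\eta$ is available. With $O(1)$ further gates one can construct a latch, called a register, with the following behavior.*

*(a) In a slot with enable bit $0$, it is constant.*

*(b) In a slot with enable bit $1$, it moves monotonically to $A$ if the data bit is $1$, and to $-A$ otherwise. It has that value at the end of the slot.*

*Proof.* Use the gates

$$
\tilde w=\max\{-A,\min\{A,w\}\},\qquad w_a=\min\{\tilde w,\eta,g\},\qquad w_b=\max\{\tilde w,-\eta,-g\},
$$

where constants are offsets of $w_0$. We have $w_a\le\tilde w\le w_b$. Hence the latch moves only towards $\tilde w$, without passing it, and stays in $[-A,A]$. The requirement $w_a\le w_k\le w_b$ holds at time $0$ because $g(0)\le-A$, and afterwards by the update rule.

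When $\min\{\eta,g\}\le-A$, we have $w_a\le-A$ and $w_b\ge A$, so the latch does not move. This covers all times outside the cores and all slots with enable bit $0$. In the core of an enabled slot, $\tilde w$ is constantly $A$ or constantly $-A$, according to the data bit. At the midpoint, $w_a=w_b=\tilde w$. Both claims follow. ∎

All offsets and signal values in these constructions are at most $T$ in absolute value. Also, $m\le n\le q/20$ and $q\ge100$, so

$$
H=256\,qn^2(n+1)2^m\le q^42^{q/20}\le2^{q/2}. \tag{11}
$$

The resulting costs have $O(q)$ bits and the masses have $O(nq)$ bits. Thus $L=O(n^2q)$.

### 4.2. Exponentially Many Corner Points

**Theorem 1.** *For every $m\ge1$, there is a regular instance with $O(m)$ nodes, costs of $O(m)$ bits, and masses of $O(m^2)$ bits, with the following property. There are arcs $e_1,\dots,e_m\in\mathcal T^\star$ and an integer $W=O(m^3)$ such that, for every $0\le p<2^m$ and every $j$,*

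$$
\hat f^{\,(p+1)W}_{e_j}>0\iff\text{the $j$-th binary digit of $p$ is }1 .
$$

*In particular, Tree-BI returns at least $2^m$ distinct vertices, and $e_1$ leaves the support of its output at least $2^{m-1}-1$ times.*

*Proof.* Start with the counter of Lemma 2. For each $j$, add a register with data $B_j$ and the constant enable signal $A$, and a probe $k_j$ watching it. Then $n=O(m)$. Take $q=20n$, $W=8A$ and $e_j=(0,k_j)$.

At the end of slot $p$, register $j$ equals $A$ if $\beta_j=1$, and $-A$ otherwise. By (11), these times are at most $2^q$. Proposition 2(a) gives the result. ∎

### 4.3. Hardness of the Identification Time

We reduce from the problem of deciding a quantified Boolean formula

$$
\Phi=Q_m\beta_m\cdots Q_1\beta_1\ \varphi(\beta_1,\dots,\beta_m),\qquad Q_j\in\{\exists,\forall\},
$$

which is PSPACE-complete (Stockmeyer and Meyer 1973). Our circuits have no feedback from later cells to earlier ones. One register per quantifier nevertheless suffices.

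**Theorem 2.** *Fix $\varepsilon\in(0,1)$. From $\Phi$ one can construct, in polynomial time, a regular instance of length $L$ and an even integer $q\ge4L^{1-\varepsilon}$ such that the following hold.*

*(a) If $\Phi$ is true, then $\hat f^t=f^\star$ for all $2^{q/2}\le t\le2^q$.*

*(b) If $\Phi$ is false, then for all $1\le t\le2^q$, the flow $\hat f^t$ vanishes on at least $n/2$ arcs of $\mathcal T^\star$.*

*Consequently, approximating $\tau$ within a factor $2^{L^{1-\varepsilon}}$ is PSPACE-hard on regular instances.*

By Proposition 1, the constant estimate $1$ is within a factor $2^{O(L)}$ of $\tau$. The exponent of $L$ in Theorem 2 is therefore optimal up to $\varepsilon$.

*Proof.* Use Lemma 2 and $O(|\varphi|)$ gates to construct a signal $F_0$ carrying $\varphi(\beta)$. For $j=1,\dots,m$, let $R_j$ be a register with data $F_{j-1}$ and enable signal $-B_j$, and set

$$
F_j=\begin{cases}\max\{F_{j-1},\min\{R_j,B_j\}\}&\text{if }Q_j=\exists,\\ \min\{F_{j-1},\min\{R_j,B_j\}\}&\text{if }Q_j=\forall.\end{cases}
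$$

When $\beta_j=1$, the register is constantly $A$ or constantly $-A$ throughout the slot. When $\beta_j=0$, the signal $\min\{R_j,B_j\}$ carries $0$. By induction, every $F_j$ therefore carries a bit in every slot, as Lemma 3 requires.

We claim that, in a slot whose lowest $j$ digits are all $1$, the signal $F_j$ carries the value of $Q_j\beta_j\cdots Q_1\beta_1\,\varphi$ at the higher digits of that slot. This is clear for $j=0$. For the induction step, $F_{j-1}$ currently carries the value of the branch $\beta_j=1$. The last slot in which $R_j$ was enabled had the same higher digits, digit $j$ equal to $0$, and all lower digits equal to $1$. Thus $R_j$ stores the value of the branch $\beta_j=0$, which proves the claim.

Add an output register with data $F_m$ and enable signal $\min_jB_j$, whose negative is $\max_j(-B_j)$. It is enabled only in the last slot. By Lemma 3, it ends at $A$ if $\Phi$ is true, and equals $-A$ at all times if $\Phi$ is false. Add probes watching this register until at least half of all cells are probes.

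Choose an integer $\kappa>2/\varepsilon$ and set $q=20n^\kappa$. Then $L=O(n^2q)=O(q^{1+\varepsilon})$, so $L^{1-\varepsilon}=O(q^{1-\varepsilon^2})$. Hence $q\ge4L^{1-\varepsilon}$ once $n$ exceeds a constant depending on $\varepsilon$, which we ensure by adding probes. The construction takes polynomial time. Statements (a) and (b) follow from Proposition 2 and (11).

Finally, $\tau\le2^{q/2}$ if $\Phi$ is true, and $\tau>2^q$ if it is false. An estimate within a factor $2^{L^{1-\varepsilon}}\le2^{q/4}$ is therefore at most $2^{3q/4}$ exactly when $\Phi$ is true. ∎

The same instances give a statement about the Sinkhorn algorithm alone.

**Corollary 1.** *Given a regular instance, an arc $e$, and $t$ in binary, computing $\log f_e^t$ within additive error $1$ is PSPACE-hard. It can be done in polynomial space.*

*Proof.* In the preceding construction, take $t=H$ and $e=(l,k)$, where probe $k$ watches the output register $l$. The slack of $e$ is $5A$ if $\Phi$ is true, and $3A$ otherwise. Since $E=A/4$, (6) separates the two cases.

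For the upper bound, run the iteration on $\log u$ and $\log v$. Each half-step is a log-sum-exp map up to signs and constants, so it is nonexpansive in the maximum norm. Evaluating each of the $2t$ half-steps within $1/(8t)$ gives a total error of at most $1/4$ in each vector. Each half-step increases the largest magnitude by at most $2^{O(L)}$. Numbers of $O(L+\log t)$ bits therefore suffice. ∎

### 4.4. Extensions and Limitations

The lower bounds are not caused by the particular form of the flow ratio. By (6), the ranking statement of Lemma 1 also holds for the flows themselves. Theorems 1 and 2 therefore remain true if arcs are ranked by magnitude.

They also hold for squared Euclidean costs in $\mathbb R^n$. Place consumer $j$ at the $j$-th unit vector and supplier $i$ at $-\frac12(c_{i0},\dots,c_{i,n-1})$. The squared distances differ from $c$ by row constants, which change neither $f^t$ nor the reduced costs.

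Large numbers are needed: if $\|c\|_\infty$ and $1/\delta$ are both polynomial in $n$, then so is $\tau$, by Proposition 1. Our results concern exact identification, and the arcs missed in Theorem 2(b) carry exponentially small optimal flows. We make no claim about uniform marginals, regularization that changes during the run, or typical instances. The transport problem itself remains solvable in polynomial time, and the results are consistent with the speed-ups reported by Ge et al. (2025).

## Appendix. Proof of Proposition 1

Let $f=f^t$. Its column sums are $d$, and we denote its row sums by $s'$. We first show that $\|s'-s\|_1\le\delta/2$ implies $\hat f^t=f^\star$.

Let $f'$ be the flow on $\mathcal T^\star$ with marginals $s',d$. Every tree flow is a signed sum of distinct marginals, so $f'_e\ge\delta/2$ on $\mathcal T^\star$. In particular, all row and column sums of $f$ lie in $[\delta/2,1]$.

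Decompose the circulation $f-f'$ into at most $n^2$ alternating cycles whose signs agree with it. Consider one cycle, of weight $\theta$. Its negative arcs have $f'_e>f_e>0$, so they are basic. Some positive arc is nonbasic, so the signed cost of the cycle is at least $\Delta$. There are at most $n$ positive arcs, and each has $\theta\le f_e\le1$. The factors $u_i^t,v_j^t$ cancel around the cycle, so

$$
\theta^n\le\prod_{e\text{ positive}}f_e\le2^{-\Delta}\prod_{e\text{ negative}}f_e\le2^{-\Delta}.
$$

By (3), $\|f-f'\|_\infty\le n^22^{-\Delta/n}\le\delta^2/16$. Basic arcs therefore have flow ratio at least $\delta/4$, and nonbasic arcs have flow ratio at most $\delta/8$. Tree-BI selects $\mathcal T^\star$ and returns $f^\star$.

We count the other iterations by the potential argument of Altschuler et al. (2017). Let

$$
\psi(u,v)=\sum_is_i\ln u_i+\sum_jd_j\ln v_j .
$$

Since $u_i^1\ge s_i/n$, we have $\psi(u^1,v^0)\ge-2\ln n$. For every $t\ge1$,

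$$
\psi(u^t,v^t)=\sum_{i,j}s_id_j\ln\big(f^t_{ij}2^{c_{ij}}\big)\le\|c\|_\infty .
$$

Each half-step after the first increases $\psi$ by the Kullback–Leibler divergence between the target marginal and the current one. By Pinsker's inequality, an iterate with $\|s'-s\|_1>\delta/2$ is followed by an increase of at least $\delta^2/8$. This proves the stated count.

Finally, $\|c\|_\infty\le2^L$. The number $\delta$ is a positive signed sum of rational inputs whose denominators have product at most $2^L$, so $\delta\ge2^{-L}$. Hence $\tau\le2^{O(L)}$. ∎
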